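\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\renewenvironment{proof}{\par\noindent\textit{Proof: }}{\hfill\QED\par}
\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\title{\LARGE\bf
On a Maximum Principle for Prescribed Performance Differentiation
and Output-Feedback Tracking of Euler--Lagrange Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Short proofs are given for the two theorems of Gkesoulis, Psillakis,
Karras, Bechlioulis, and Valavanis on prescribed performance
differentiation, under the original hypotheses. Both rest on a maximum
principle for the derivative estimate. For signals with bounded second
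derivative, this principle and the mean value theorem give the original
error bounds with the same constants. For fully actuated
Euler--Lagrange systems that start inside the tracking funnels, it shows
that a sufficiently narrow differentiator envelope preserves those
funnels. One invariant region suffices, and no startup region is needed.
\end{abstract}

\section{Introduction}
A differentiator reconstructs the rate of a signal from its values.
When a bound on the second derivative is known, the sliding-mode scheme
of \cite{levant} recovers the rate exactly in finite time. The barrier
adaptation of \cite{obeid} works without knowing that bound and leaves a
residual error. The most elementary estimate is a difference quotient.
If the signal is known to within $\rho$ and its second derivative is
bounded by $L$, the quotient over a window of length $h$ errs by at most
$2\rho/h+Lh/2$ \cite[Lemma~4.3]{seeber}. This is the estimate behind
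Landau's inequality \cite{landau}. Recently, Gkesoulis \emph{et al.}
\cite[Theorem~1]{source} obtained explicit bounds on the derivative
error of a first-order barrier filter whose state stays within a
prescribed envelope of the signal.

In prescribed performance control (PPC), a barrier feedback confines the
tracking error to a funnel chosen by the designer \cite{br2008,br2014}.
The output-feedback designs of \cite{chowdhury,dimanidis} supply the
missing derivatives through high-gain observers. In
\cite[Theorem~2]{source}, the barrier filter instead drives an
unsaturated PPC law for Euler--Lagrange systems. The difficulty in the
analysis is a circularity. The velocity estimate is accurate if the
acceleration is bounded, while the acceleration is bounded if the
estimate keeps the torque away from its singularity. For a different
controller, built on delayed positions, Paul and Jagtap \cite{paul}
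break this circle by one first-exit argument, assuming that the plant
starts from rest. In \cite{source} the plant may start in motion, so the
initial estimation error need not be small. The proof there therefore
gives the startup phase its own region, acceleration bound, and
continuation argument. It is natural to ask whether this second
construction is necessary.

This note shows that it is not. Up to the rate of its envelope, the
filter output never leaves the range spanned by an earlier output and
the true derivatives since then. Consequently, the estimate cannot
approach the singularity of the controller even while it is still
inaccurate. The contributions are as follows.
\begin{itemize}
\item A maximum principle reduces \cite[Theorem~1]{source} to the
difference-quotient estimate above. No differential equation for the
derivative error is needed.
\item The same principle gives a proof of \cite[Theorem~2]{source}, with
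its hypotheses unchanged, that uses one region and one acceleration
bound. The sufficient envelope scale is a one-term formula.
\end{itemize}

The design and both theorems are due to \cite{source}, whose proofs are
the only earlier ones known to the author. The velocity error $\chi$,
the function $V$, and the choice of its level are also taken from there,
and follow the usual PPC pattern \cite{br2014}. The maximum principle is
an ordinary scalar comparison argument. Its closest precursor is the
startup step of \cite{source}, where variation of constants represents
the estimate as a weighted average. The closing first-exit argument has
the same form as that of \cite{paul}. No result of these works is used
without proof.

\noindent\textit{Notation.}
Dots indicate time derivatives, and $T'$ is the derivative of a scalar
function $T$. The Euclidean norm and its induced matrix norm are written
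$\norm{\cdot}$, and the maximum norm is $\norm{\cdot}_\infty$. Columns
and diagonal matrices are formed by $\col$ and $\diag$.

\section{Differentiation by a maximum principle}\label{sec:diff}
An \emph{envelope} is a nonincreasing $C^1$ function on $[0,\infty)$
with a positive limit and a bounded derivative. Fix a strictly
increasing $C^1$ bijection $T:(-1,1)\to\R$ with $T(0)=0$, an envelope
$\rho_d$, and a gain $k_d>0$. For a scalar signal $y$, the
differentiator of \cite{source} is
\begin{equation}\label{eq:diff}
 \hat v:=\dot y_d=-k_dT(\eta_d),\qquad
 \eta_d:=\frac{y_d-y}{\rho_d}.
\end{equation}
Solutions are understood to satisfy $|\eta_d|<1$. The derivative error
is $z:=\hat v-\dot y$. Differentiating $y_d=y+\rho_d\eta_d$ gives
\begin{equation}\label{eq:eta}
 \rho_d\dot\eta_d=\hat v-\dot y-\dot\rho_d\eta_d.
\end{equation}

\begin{lemma}\label{lem:max}
Let $y$ be $C^2$ and let $y_d$ solve \eqref{eq:diff} on
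$[u,t]\subset[0,\infty)$. Put $D=\max_{[u,t]}|\dot\rho_d|$. For every
$\lambda\in\R$,
\begin{equation}\label{eq:max}
 |\hat v(t)-\lambda|\le
 \max\Bigl\{|\hat v(u)-\lambda|,\;D+\max_{[u,t]}|\dot y-\lambda|\Bigr\}.
\end{equation}
If $h=t-u>0$ and $|\ddot y|\le L$ on $[u,t]$, then
\begin{equation}\label{eq:window}
 |z(t)|\le\max\Bigl\{\frac{2\rho_d(u)}{h}+\frac{Lh}{2},\;D+Lh\Bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
\textit{Maximum principle.}
Let $m$ be the right-hand side of \eqref{eq:max}. Wherever
$\hat v>\lambda+m$, \eqref{eq:eta} gives $\dot\eta_d>0$, so
$\hat v=-k_dT(\eta_d)$ is decreasing. Since $\hat v(u)\le\lambda+m$, the
estimate can never rise above $\lambda+m$. In the same way it can never
fall below $\lambda-m$.

\textit{Window estimate.}
By the mean value theorem, $\hat v(s)=[y_d(t)-y_d(u)]/h$ for some
$s\in(u,t)$. This quotient is within $2\rho_d(u)/h$ of $[y(t)-y(u)]/h$,
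which is within $Lh/2$ of $\dot y(t)$. Apply \eqref{eq:max} on $[s,t]$
with $\lambda=\dot y(t)$.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{thm:diff}
Suppose that $y\in C^2([0,\infty))$, $|\ddot y|\le L$, and
$|\eta_d(0)|<1$. Then \eqref{eq:diff} has exactly one solution on
$[0,\infty)$, and $|y_d-y|<\rho_d$ throughout. For $0\le u<t$,
\begin{equation}\label{eq:transient}
 |z(t)|\le\max_{[u,t]}|\dot\rho_d|
   +2\sqrt{L\rho_d(u)+\frac{\rho_d(u)^2}{(t-u)^2}},
\end{equation}
and for $t\ge0$,
\begin{equation}\label{eq:finite}
 |z(t)|\le\sup_{[0,\infty)}|\dot\rho_d|+\sqrt{|z(0)|^2+4L\rho_d(0)}.
\end{equation}
\end{theorem}
\begin{proof}
\textit{Global solution.}
The equation is locally Lipschitz in $y_d$, so it has a unique maximal
solution. By \eqref{eq:max} with $u=\lambda=0$, $\hat v$ is bounded on
bounded time intervals. There $\eta_d=T^{-1}(-\hat v/k_d)$ stays away
from $\pm1$, so the solution is global.

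\textit{Error bounds.}
Assume $L>0$, since the case $L=0$ follows by letting $L\downarrow0$.
Fix $0\le u<t$, let $D=\max_{[u,t]}|\dot\rho_d|$, and put
\[
 p=\min\Bigl\{|z(u)|,\frac{2\rho_d(u)}{t-u}\Bigr\},\quad
 B=\sqrt{p^2+4L\rho_d(u)}.
\]
Both bounds follow from $|z(t)|\le D+B$, with $u=0$ for
\eqref{eq:finite}, which is trivial at $t=0$. The window $h=(B-p)/L>0$
satisfies
\[
 Lh=B-p,\qquad 2\rho_d(u)/h=(B+p)/2>p.
\]
If $h\le t-u$, use \eqref{eq:window} on $[t-h,t]$ and
$\rho_d(t-h)\le\rho_d(u)$. If $h>t-u$, then $2\rho_d(u)/(t-u)>p$, so
$p=|z(u)|$ and $|\hat v(u)-\dot y(t)|\le p+Lh=B$. In this case use
\eqref{eq:max} on $[u,t]$ with $\lambda=\dot y(t)$. Either way,
$|z(t)|\le\max\{B,D+Lh\}\le D+B$.
\end{proof}

\section{The position-feedback controller}\label{sec:design}
The setting of \cite{source} is now recalled. The plant is
\begin{equation}\label{eq:EL}
 M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau,\qquad q,\tau\in\R^n.
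\end{equation}

\begin{assumption}\label{ass:plant}
The maps $M,C,g$ are smooth. The inverse $M(q)^{-1}$ exists and has a
positive definite symmetric part.
\end{assumption}

\begin{assumption}\label{ass:ref}
The reference $q_r$ is $C^2$ on $[0,\infty)$, and
$q_r,\dot q_r,\ddot q_r$ are bounded. The controller has access to $q_r$
and $\dot q_r$.
\end{assumption}

Fix position envelopes $\rho_{1,i}$ and velocity envelopes $\rho_{2,i}$
for $i=1,\ldots,n$, and let $P_j=\diag(\rho_{j,1},\ldots,\rho_{j,n})$.
In addition to the conditions of Section~\ref{sec:diff}, require that
$T'T$ be $C^1$ and that $|T'T|\to\infty$ at $\pm1$. For
$x\in(-1,1)^n$, set
\[
 \mathcal T(x)=\col\bigl(T(x_i)\bigr),\qquad
 G(x)=\col\bigl(T'(x_i)T(x_i)\bigr).
\]
Then $G_i(x)\to\pm\infty$ as $x_i\to\pm1$.

Each coordinate of $q$ is passed through \eqref{eq:diff}, with gain
$k_{d,i}>0$ and envelope $\rho_{d,i}=\varepsilon\rho_{2,i}$, where
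$\varepsilon>0$. With $K_d=\diag(k_{d,i})$, this reads
\begin{equation}\label{eq:filter}
 \hat v=\dot q_d=-K_d\mathcal T(\eta_d),\quad
 \eta_d=(\varepsilon P_2)^{-1}(q_d-q).
\end{equation}
For gains $k_1,k_2>0$, the control law is
\begin{equation}\label{eq:control}
\begin{aligned}
 \xi_1&=P_1^{-1}(q-q_r),&\ \alpha&=\dot q_r-k_1P_1^{-1}G(\xi_1),\\
 \xi_2&=P_2^{-1}(\hat v-\alpha),&\ \tau&=-k_2P_2^{-1}G(\xi_2).
\end{aligned}
\end{equation}
Besides keeping the errors in their funnels, the design should bring
each component of $z=\hat v-\dot q$ below a given fraction $\vartheta$
of the velocity envelope.

\section{Closed-loop stability and the envelope scale}\label{sec:loop}
\begin{theorem}[{\cite[Theorem~2]{source}}]\label{thm:loop}
Let Assumptions~\ref{ass:plant} and~\ref{ass:ref} hold, and fix $T$, the
tracking envelopes, and the gains as in Section~\ref{sec:design}. Let
$q_d(0)=q(0)$ and, for all $i$,
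\begin{equation}\label{eq:init}
\begin{gathered}
 |q_i(0)-q_{r,i}(0)|<\rho_{1,i}(0),\quad |\alpha_i(0)|<\rho_{2,i}(0),\\
 |\dot q_i(0)-\alpha_i(0)|<\rho_{2,i}(0).
\end{gathered}
\end{equation}
There are $\bar\vartheta\in(0,1)$ and $\bar\varepsilon(\vartheta)>0$,
given in \eqref{eq:scale}, such that the following holds whenever
$0<\vartheta\le\bar\vartheta$ and
$0<\varepsilon\le\bar\varepsilon(\vartheta)$. The system
\eqref{eq:EL}--\eqref{eq:control} has exactly one solution on
$[0,\infty)$. The signals $q,\dot q,q_d,\hat v,\tau,\ddot q$ are bounded
uniformly in $t$ and $\varepsilon$. At all times and for all $i$,
\begin{equation}\label{eq:funnels}
\begin{aligned}
 |q_i-q_{r,i}|&<\rho_{1,i},&\quad |\hat v_i-\alpha_i|&<\rho_{2,i},\\
 |q_{d,i}-q_i|&<\rho_{d,i},&\quad |\dot q_i-\alpha_i|&<\rho_{2,i}.
\end{aligned}
\end{equation}
Moreover, $|z_i(t)|<\vartheta\rho_{2,i}(t)$ for $t\ge\sqrt\varepsilon$,
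and each $z_i$ satisfies \eqref{eq:transient} with $L=N$, the constant
in \eqref{eq:N}.
\end{theorem}
\begin{proof}
\textit{Error dynamics.}
Write $v=\dot q$ and $\chi=P_2^{-1}(v-\alpha)$, so that
$\xi_2=\chi+P_2^{-1}z$. Since $\hat v(0)=0$, \eqref{eq:init} says that
$\xi_1(0),\xi_2(0),\chi(0)$ lie in $(-1,1)^n$. These vectors do not
depend on $\varepsilon$. The closed loop is continuous in $t$ and
locally Lipschitz in $(q,v,q_d)$ wherever
$\eta_d,\xi_1,\xi_2\in(-1,1)^n$. It thus has a unique maximal solution
on some $[0,t_{\max})$, along which
\begin{align}
 P_1\dot\xi_1&=-k_1P_1^{-1}G(\xi_1)+P_2\chi-\dot P_1\xi_1,
 \label{eq:xi}\\
 P_2\dot\chi&=M^{-1}\tau+f,\label{eq:chi}
\end{align}
where $f=-M^{-1}(Cv+g)-\dot\alpha-\dot P_2\chi$.

\textit{Choice of constants.}
All bounds in this step are independent of $t$ and $\varepsilon$.
Consider an interval $[0,t]$ on which $\norm\chi_\infty\le1$. The last
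two terms of \eqref{eq:xi} are then bounded, while $G_i\to\pm\infty$ at
$\pm1$. Hence there is $a\in(\norm{\xi_1(0)}_\infty,1)$ such that
$\xi_{1,i}\dot\xi_{1,i}<0$ whenever $|\xi_{1,i}|=a$, and so
$\norm{\xi_1}_\infty\le a$. This bounds in turn $q$, $\alpha$,
$v=\alpha+P_2\chi$, $\dot\xi_1$, $\dot\alpha$, and $f$. Let
$\norm f\le H$. As $q$ stays in a compact set, there is also $\mu>0$
with $x^\top M^{-1}x\ge\mu\norm x^2$ for all $x\in\R^n$.

Let $V=\frac12\norm{\mathcal T}^2$ on $(-1,1)^n$ and $V=\infty$
elsewhere. Its finite sublevel sets are compact in $(-1,1)^n$, its
gradient is $G$, and $\norm G\to\infty$ as $V\to\infty$. Put
$w=P_2^{-1}G(\chi)$. Since $P_2$ is bounded, there is a level
$c\ge V(\chi(0))+1$ such that
\begin{equation}\label{eq:level}
 V(\chi)=c\quad\Longrightarrow\quad k_2\mu\norm w\ge H+1.
\end{equation}
Choose $b<1$ so that $[-b,b]^n$ contains both $\xi_2(0)$ and
$\{V\le c\}$. The only region needed is
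\begin{equation}\label{eq:region}
 V(\chi)\le c,\qquad \norm{\xi_2}_\infty\le(1+b)/2.
\end{equation}
While \eqref{eq:region} has held since time $0$, the preceding bounds
apply. In addition, $\chi$ and $\xi_2$ lie in a fixed compact cube on
which $G$ is bounded and Lipschitz. Thus $w$, $\tau$, $\dot v$, and
$\dot\chi$ are bounded, and
$\tau+k_2w=k_2P_2^{-1}[G(\chi)-G(\xi_2)]$ is bounded by a multiple of
$\norm z_\infty$. One constant $N\ge1$ therefore gives, for all $i$,
\begin{equation}\label{eq:N}
\begin{gathered}
 \rho_{2,i},\ |\dot\rho_{2,i}|,\ |\dot\alpha_i|,\ |\dot v_i|,\
 |\tfrac{d}{dt}V(\chi)|\ \le N,\\
 \norm{M^{-1}(\tau+k_2w)}\le N\norm z_\infty.
\end{gathered}
\end{equation}
With $r=\min_i\inf_t\rho_{2,i}(t)>0$, define
\begin{equation}\label{eq:scale}
 \bar\vartheta=\min\Bigl\{\frac{1-b}{2},\frac1{Nr}\Bigr\},\qquad
 \bar\varepsilon(\vartheta)=\Bigl(\frac{\vartheta r}{4N}\Bigr)^2.
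\end{equation}
Take $\vartheta,\varepsilon$ as in the statement and set
$h=\sqrt\varepsilon$. Then
\begin{equation}\label{eq:small}
 4Nh\le\vartheta r\le1/N\le1,
\end{equation}
so $\rho_{d,i}\le Nh^2$ and $|\dot\rho_{d,i}|\le Nh^2\le Nh$.

\textit{The velocity estimate.}
Suppose that \eqref{eq:region} holds on $[0,t]$. The claim is that
\begin{equation}\label{eq:key}
 |\hat v_i(t)-\alpha_i(t)|\le b\rho_{2,i}(t)+3Nh.
\end{equation}
If $t\ge h$, then \eqref{eq:window} on $[t-h,t]$, with $y=q_i$ and
$L=N$, gives
\begin{equation}\label{eq:z}
 |z_i(t)|\le3Nh,
\end{equation}
and \eqref{eq:key} follows from $|\chi_i(t)|\le b$. If $t<h$, then
$\alpha_i$ and $\rho_{2,i}$ vary by at most $Nh$ on $[0,t]$. Since
$|\xi_{2,i}(0)|\le b$ and $|\chi_i|\le b$, the value $\hat v_i(0)$ and
all values $v_i(s)$, $0\le s\le t$, are within $b\rho_{2,i}(t)+2Nh$ of
$\alpha_i(t)$. Now \eqref{eq:max} on $[0,t]$ with $\lambda=\alpha_i(t)$
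gives \eqref{eq:key}.

\textit{Invariance and continuation.}
Both inequalities in \eqref{eq:region} are strict at time $0$. Suppose
that one of them first becomes an equality at some $t<t_{\max}$. By
\eqref{eq:key} and \eqref{eq:small},
$\norm{\xi_2(t)}_\infty<b+\vartheta\le(1+b)/2$. So $V(\chi(t))=c$, and
$V(\chi)$ has risen by at least one. By \eqref{eq:N}, this requires
$t\ge1/N>h$, so \eqref{eq:z} applies. At time $t$, \eqref{eq:chi} and
\eqref{eq:level}--\eqref{eq:small} then give
\begin{align*}
 \tfrac{d}{dt}V(\chi)
 &=w^\top\bigl[-k_2M^{-1}w+f+M^{-1}(\tau+k_2w)\bigr]\\
 &\le\norm w\bigl(-k_2\mu\norm w+H+3N^2h\bigr)\\
 &\le-\norm w/4<0.
\end{align*}
This is impossible when the level $c$ is reached from below. Hence
\eqref{eq:region} holds on $[0,t_{\max})$.

It follows that $q$, $v$, $\hat v=\alpha+P_2\xi_2$, $q_d$, $\tau$, and
$\dot v$ are bounded uniformly in $t$ and $\varepsilon$. Also $\xi_1$,
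$\xi_2$, $\chi$, and $\eta_d=\mathcal T^{-1}(-K_d^{-1}\hat v)$ remain in
a compact subset of $(-1,1)^n$. Therefore $t_{\max}=\infty$ and
\eqref{eq:funnels} holds. For $t\ge h$, \eqref{eq:z} and
\eqref{eq:small} give $|z_i(t)|<\vartheta r\le\vartheta\rho_{2,i}(t)$.
Finally, $|\ddot q_i|\le N$, so Theorem~\ref{thm:diff} applies to each
coordinate.
\end{proof}

\begin{remark}
Assumption~\ref{ass:plant} is used only for $q$ in a neighborhood of the
closed position funnel, as is needed for the quadrotor model in
\cite{source}. The plant enters \eqref{eq:scale} only through its
initial state, $\mu$, and upper bounds on $\norm{M^{-1}}$ and
$\norm{Cv+g}$ over the compact sets in the proof. The thresholds can
therefore be computed from such bounds, and they do not involve $K_d$.
\end{remark}

\section{Comparison with the original analysis}
Table~\ref{tab:compare} lists the steps that differ. The main saving
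comes from \eqref{eq:key}, which holds before and after the estimate has
become accurate. It allows the region to be described by $\xi_2$, which
starts inside its funnel, in place of $z$, which need not start small.
The trajectory is then in the region from time $0$, and no passage from
one region to another has to be verified.

\begin{table}[t]
\caption{Ingredients of the two proofs.}
\label{tab:compare}\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{p{0.27\columnwidth}p{0.42\columnwidth}p{0.21\columnwidth}}
\hline
Step & In \cite{source} & Here\\\hline
Filter existence & Separate barrier argument & \eqref{eq:max}\\
Filter accuracy & Equation for $z$, differential inequality for
$(|z|-D)^2$ & \eqref{eq:max}, mean value theorem\\
Initial transient & Box in $(t,q,v,\hat v)$, variation of constants
& \eqref{eq:max}\\
Regions & Startup and target & One\\
Acceleration bounds & Two & One\\
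Continuation steps & Two & One\\\hline
\end{tabular}
\end{table}

The thresholds \eqref{eq:scale} differ from those constructed in
\cite{source}. Both pairs are only sufficient, and no claim is made
about which is less conservative. The design itself is unchanged, so the
reader is referred to \cite{source} for simulations and for the refined
bounds specific to $T=\operatorname{atanh}$, which neither theorem uses.

\section{Conclusions}
One comparison inequality accounts for the global existence, the
accuracy, and the initial transient of the prescribed performance
differentiator. With it, the output-feedback theorem of \cite{source}
reduces to the usual state-feedback Lyapunov estimate and one first-exit
argument. Whether a similar principle holds for cascades of such
filters, as higher derivatives would require, is left for future study.

\end{document}
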